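# Restarted Federated Inexact ADMM with Linear Convergence for Every Kurdyka–Łojasiewicz Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

On nonconvex composite problems, the federated inexact ADMM known as FIAME finds an $\varepsilon$-stationary point in $O(1/\varepsilon)$ rounds. Its iterates may converge sublinearly when the Kurdyka–Łojasiewicz (KL) exponent exceeds $1/2$. We show that restarts chosen by the server improve both guarantees exponentially. On every semialgebraic problem, the restarted method needs $O(\log(1/\varepsilon))$ rounds and polylogarithmic server work. If its iterates are bounded, they converge linearly, whatever the KL exponent. The bounds on rounds extend to problems definable with exponentials and logarithms. In an arbitrary o-minimal structure we obtain $\varepsilon^{-o(1)}$ rounds and work. Without definability, the rates of FIAME are retained. The constants depend on the dimension and on the description of the problem.

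## 1. Introduction

In federated learning, $p$ agents hold their own losses and train a common model through a server. We consider

$$\min_{y\in\mathbb R^n}\ \Phi(y):=f(y)+g(y),\qquad f:=\sum_{i=1}^p f_i. \tag{1}$$

Each $\nabla f_i$ is $L$-Lipschitz with $L>0$, the function $g$ is proper, closed and convex, and $\inf\Phi>-\infty$.

Anonymous (n.d.) proposed FIAME, an ADMM for (1) whose local subproblems are solved up to a relative error. Their Theorem 4.5 gives the complexity $O(1/\varepsilon)$. Their Theorem 4.9 treats the iterates under a KL assumption with exponent $\alpha$. The rate is linear for $\alpha\le\frac12$, and for larger $\alpha$ the proof gives $O(t^{-(1-\alpha)/(2\alpha-1)})$.

The usual way to verify the KL assumption is to check that the problem is semialgebraic or, more generally, definable. The exponent can then be arbitrarily close to $1$, and FIAME can be arbitrarily slow (Example 5.2). We use definability directly. The server keeps a guess of the epigraph of a smoothed objective and restarts the ADMM where the guess predicts the best decrease. Each such restart halves the tolerance, doubles a trust radius, or exposes an error in the guess. Definability limits the number of errors.

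### 1.1. Contributions

We propose restarted FIAME (R-FIAME). The ADMM updates are unchanged, and any dual stepsize $\tau\in(0,2)$ is allowed. Between restarts, each agent also reports a function value and a gradient. Table 1 lists the guarantees for three rules, S, V and P, for updating the guess. Rules S and P need no description of $\Phi$, and no rule needs $\alpha$. We also prove that a logarithmic number of local evaluations is necessary in the worst case over a semialgebraic family.

*Table 1. Guarantees for (1). The rate of the iterates is for $\alpha\in(\frac12,1)$, and $\rho\in(0,1)$.*

| Method | Extra assumption on $\Phi$ | Rounds | Iterates | Total work to choose restarts |
|---|---|---|---|---|
| FedDR, REC-FedDyn | none | $O(1/\varepsilon)$ | – | – |
| FIAME | none | $O(1/\varepsilon)$ | $O(t^{-\frac{1-\alpha}{2\alpha-1}})$ | – |
| R-FIAME, any rule | none | $O(1/\varepsilon)$ | $O(t^{-\frac{1-\alpha}{2\alpha-1}})$ | depends on the rule |
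| R-FIAME, Rule S | semialgebraic | $O(\log\frac1\varepsilon)$ | $O(\rho^t)$ | $(\log\frac1\varepsilon)^{O(1)}$ |
| R-FIAME, Rule V | definable in $\mathbb R_{\exp}$ | $O(\log\frac1\varepsilon)$ | $O(\rho^t)$ | no bound claimed |
| R-FIAME, Rule P | definable | $\varepsilon^{-o(1)}$ | $O(t^{-b})$ for all $b$ | $\varepsilon^{-o(1)}$ |

### 1.2. Related Work

**Splitting methods in federated learning.** The bound $O(1/\varepsilon)$ holds for FedDR (Tran-Dinh et al., 2021) and for the recent relative-error method REC-FedDyn (Dai et al., 2026). These methods allow partial participation, which we do not treat.

**Rates under additional structure.** The KL rates above go back to Attouch & Bolte (2009). For smooth definable functions with bounded gradient trajectories, Josz (2023) obtains $o(\varepsilon^{-1/2})$ gradient steps. For convex problems, restarted acceleration improves the sublinear KL rates, but they remain polynomial (Roulet & d'Aspremont, 2020). Nearly linear convergence is known for smooth functions with fourth-order growth (Davis et al., 2024), and logarithmic complexity is known for $n=1$ (Chewi et al., 2023). Functions of high smoothness can be minimized quickly in fixed dimension by global interpolation (Novak, 1988). We assume only Lipschitz gradients. Some further structure is then necessary, because $\tilde\Omega(1/\varepsilon)$ evaluations are needed in every fixed dimension $n\ge6$ (Ou, 2027).

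**Borrowed tools.** Counting corrections and voting among consistent hypotheses come from Littlestone (1988). Maass & Turán (1994) learn threshold functions by cutting planes. Rule P uses the rational approximation of Newman (1964) in the manner of Beigel et al. (1995), together with the Yomdin–Gromov parametrization of Pila & Wilkie (2006). The merit function in Algorithm 2 is modeled on Ekeland's variational principle. Our contribution is the reduction from nonconvex ADMM to such a learning problem, and the resulting rates.

## 2. Preliminaries

We write $\partial\Phi=\nabla f+\partial g$, and $d(\cdot,\cdot)$ for Euclidean distance. Constants $C$ may depend on the problem, the parameters and the starting point, but not on iteration counters, accuracies or the level $\lambda$ introduced below.

**Definition 2.1.** A point $y$ is $\varepsilon$-stationary if $d^2(0,\partial\Phi(y))\le\varepsilon$.

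**Definition 2.2.** $\Phi$ has KL exponent $\alpha\in[0,1)$ at $y^*$ if there are $a,C>0$ such that $(\Phi(y)-\Phi(y^*))^\alpha\le C\,d(0,\partial\Phi(y))$ for all $y$ near $y^*$ with $0<\Phi(y)-\Phi(y^*)<a$.

*Definable* means definable in an o-minimal structure on the real field (van den Dries, 1998). Two examples are the semialgebraic sets and $\mathbb R_{\exp}$ (Wilkie, 1996), which contains logistic and softmax losses. A definable family is the collection of fibers of one definable set. Server work counts real arithmetic operations, comparisons, and extractions of real roots of univariate polynomials. We use five known facts.

**(F1)** An open semialgebraic set is a finite union of sets $\{q_1>0,\dots,q_k>0\}$ with polynomials $q_j$. A semialgebraic function of one variable is bounded by a power near $+\infty$ (Bochnak et al., 1998, §§2.6–2.7).

**(F2)** For every definable family of sets there is $V$ such that its members cut at most $N^V$ subsets out of any set of $N\ge2$ points (van den Dries, 1998, Chapter 5).

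**(F3)** Fix a definable family of $n$-dimensional subsets of $[-1,1]^{n+1}$ and an integer $\kappa\ge1$. There is $C$ such that each member is the union of the images of at most $C$ maps on $(0,1)^n$ of class $C^\kappa$, with all derivatives of order at most $\kappa$ bounded by $C$ (Pila & Wilkie, 2006, §5).

**(F4)** A closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume (Grünbaum, 1960). One central-cut ellipsoid step in $\mathbb R^D$ multiplies the volume by at most $e^{-1/(2D+2)}$ (Grötschel et al., 1988).

**(F5)** Given $N$ polynomials of degree at most $d$ in $k$ variables, with $d\ge2$, one can find a point realizing each realizable sign pattern in $N^{k+1}d^{O(k)}$ operations (Basu et al., 2006, Chapter 13).

Throughout, fix $\tau\in(0,2)$, an integer $K\ge1$, and

$$\beta\ge\frac{20L}{1-|1-\tau|},\qquad \nu:=16p\beta,\qquad \Lambda:=11\sqrt K.$$

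Define the Moreau envelope

$$h(w):=\min_y\Big\{\Phi(y)/\nu+\tfrac12\|y-w\|^2\Big\}.$$

Since $\Phi/\nu+\frac14\|\cdot\|^2$ is convex, the following properties are standard (Rockafellar & Wets, 1998). The minimizer $y$ is unique, $\nabla h(w)=w-y$, and $\nabla h$ is $1$-Lipschitz. If $\xi\in\partial\Phi(y)$ and $w=y+\xi/\nu$, then $y$ is that minimizer, so

$$\nabla h(w)=\xi/\nu,\qquad h(w)=\Phi(y)/\nu+\tfrac12\|\xi/\nu\|^2. \tag{2}$$

The function $h$ is bounded below, and it is semialgebraic or definable whenever $\Phi$ is.

## 3. Restarted Federated Inexact ADMM

An *epoch* consists of $K$ rounds of FIAME started from a consensus point.

**Algorithm 1: one epoch from $u\in\mathbb R^n$.**

1. Set $x_i^0=y^0=u$ and $z_i^0=-\nabla f_i(u)$.
2. For $k=0,\dots,K-1$, agent $i$ finds $x_i^{k+1}$ such that
$$e_i^{k+1}:=\nabla f_i(x_i^{k+1})+z_i^k+\beta(x_i^{k+1}-y^k)\quad\text{satisfies}\quad\|e_i^{k+1}\|\le L\|x_i^{k+1}-x_i^k\|, \tag{3}$$
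and sets $z_i^{k+1}=z_i^k+\tau\beta(x_i^{k+1}-y^k)$. The server sets
$$y^{k+1}=\mathrm{Prox}_{g/(p\beta)}\Big(\frac1p\sum_i\big(x_i^{k+1}+z_i^{k+1}/\beta\big)\Big).$$
3. The agents report $f_i(y)$ and $\nabla f_i(y)$ at $y:=y^K$. The server forms
$$\xi:=\sum_i\big(\nabla f_i(y)+z_i^K+\beta(x_i^K-y)\big)\in\partial\Phi(y) \tag{4}$$
and returns $y$, $\ w:=y+\xi/\nu$ and $r:=\max\{\|\xi\|/\nu,\ \|w-u\|/\Lambda\}$.

The inclusion in (4) is the optimality condition of the server's step. By (2), the server knows $h(w)$ and $\nabla h(w)$ exactly.

The deterministic criterion of FIAME with tolerances $\epsilon_i\le L^2$ implies (3). So does the single step $x_i^{k+1}=y^k-(z_i^k+\nabla f_i(x_i^k))/\beta$. Thus one gradient per agent and round is enough.

**Proposition 3.1.** *Algorithm 1 satisfies $h(w)+r^2\le h(u)$.*

We next describe the guesses. For a *level* $\lambda\ge\max\{2,\|\nabla h(0)\|\}$, let $\mathcal B_\lambda=[-\lambda,\lambda]^{n+1}$. Call $(w,v)\in\mathcal B_\lambda$ *high* if $v\ge h(w)+1/\lambda$, and *low* if $v\le h(w)-1/\lambda$.

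A *rule* maintains a set $\mathcal E\subseteq\mathcal B_\lambda$. A *correction* is a low point in $\mathcal E$ or a high point outside $\mathcal E$. The rule updates $\mathcal E$ after each correction and has no other access to $h$. Let $M(\lambda)$ be the supremum of the number of corrections it can receive at level $\lambda$.

**Algorithm 2: R-FIAME.** Run one epoch from any point, and let the *center* $c$ be the returned $w$. Set $\delta=R=1$ and $\lambda=2$. For $j=1,2,\dots$:

1. While $\lambda<\delta^{-2}+\|c\|+|h(c)|+(1+R+\|\nabla h(c)\|)^2$, replace $\lambda$ by $\lambda^2$. If $\lambda$ changed, start the rule afresh.
2. Put $J(u,v):=v+\delta\|u-c\|/\Lambda$. If $j$ is odd, take $(u,v)=(c,h(c))$. If $j$ is even, take
$$(u,v)\in\mathcal S:=\{(c,h(c))\}\cup\{(u',v')\in\mathcal E:\|u'-c\|\le R\}$$
with $J(u,v)\le\min\{h(c),\ \inf_{\mathcal S}J+\delta^2\}$.
3. Run one epoch from $u$ to obtain $(y,w,r)$.
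4. Execute the first case that applies.
   - **(a)** If $h(w)+r^2\ge v+1/\lambda$, give the rule the correction $(u,v)$.
   - **(b)** If $r\le3\delta$, output $y$, set $c\leftarrow w$, and halve both $\delta$ and $R$.
   - **(c)** Otherwise, double $R$ if $\|w-c\|>R$. If instead $\|w-c\|\le R$ and $j$ is even, give the rule the correction $(w,h(w)+1/\lambda)$. Then set $c\leftarrow w$.

Theorem 4.1 shows that the reported points are indeed corrections. The next proposition supplies the rules.

**Proposition 3.2.**

*(i) There is a rule S such that, for every semialgebraic $\Phi$, we have $M(\lambda)=O(\log\lambda)$. Updating the rule and carrying out Step 2 take $(\log\lambda)^{O(1)}$ operations.*

*(ii) For every countable list of definable families, there is a rule V such that $M(\lambda)=O(\log\lambda)$ whenever $\Phi$ belongs to a listed family. The bound is uniform over that family.*

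*(iii) There is a rule P such that, for every definable $\Phi$ and every $\eta>0$, we have $M(\lambda)=O(\lambda^\eta)$. Updating the rule and carrying out Step 2 take $O(\lambda^\eta)$ operations.*

The language of $\mathbb R_{\exp}$ has countably many formulas. Hence a single list in (ii) covers every $\Phi$ definable in $\mathbb R_{\exp}$. Both propositions are proved in Appendix A.

## 4. Convergence Analysis of Algorithm 2

*Stage* $s\ge0$ consists of the iterations that begin with $\delta=2^{-s}$. Let $c_s$ be its first center, $\hat y_s$ its output, and $P_s$ the total distance that the center moves during the stage. Put

$$D_s:=h(c_s)-h(c_{s+1})+2\cdot4^{-s}.$$

The proofs for this section are in Appendix B.

**Theorem 4.1.** *For any rule, all points reported in Step 4 are corrections, and every stage is finite. Moreover:*

*(i) $d(0,\partial\Phi(\hat y_s))\le\nu\|\nabla h(c_{s+1})\|\le3\nu2^{-s}$.*

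*(ii) $P_s\le\Lambda2^sD_s$, and stage $s$ has at most $4^sD_s+3$ iterations.*

*(iii) During stage $s$, $R\le\max\{2^{-s},\ \max_{q\le s}2^{q-s+1}P_q\}$.*

*(iv) $D_s\le C$, and $\lambda\le C16^s$ during stage $s$. Stages $0,\dots,s$ have at most*
$$C(s+1)+2\sum_{\lambda}M(\lambda)$$
*iterations in total, where the sum runs over the levels used in these stages.*

This gives the complexity of R-FIAME.

**Theorem 4.2.** *As $\varepsilon\downarrow0$, Algorithm 2 outputs an $\varepsilon$-stationary point within the following bounds.*

*(i) $O(1/\varepsilon)$ rounds, with any rule.*

*(ii) $O(\log(1/\varepsilon))$ rounds and $(\log(1/\varepsilon))^{O(1)}$ server operations, with Rule S, if $\Phi$ is semialgebraic.*

*(iii) $O(\log(1/\varepsilon))$ rounds, with Rule V, if $\Phi$ belongs to a listed family. For fixed $\nu$ and $K$, the constant depends only on the family, the list, and upper bounds for $\|c_0\|$, $|h(c_0)|$ and $|\inf h|$.*

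*(iv) $O(\varepsilon^{-\eta})$ rounds and server operations for every $\eta>0$, with Rule P, if $\Phi$ is definable.*

*In addition to these operations, the server evaluates $g$ and its proximal map at most once per round.*

**Remark 4.3 (stochastic solvers).** Suppose (3) holds only in conditional mean square, and take $x_i^1=u$, which solves the first subproblem exactly. The server can test $h(w)+r^2\le\underline h$, with $\underline h$ defined in (6) below. If the test fails, it applies Step 3 of Algorithm 1 to the first iterate instead, and this output always passes. Proposition 3.1, and hence Theorem 4.2, then hold for every realization.

### 4.1. Convergence of the Whole Sequence

Number the ADMM iterates of all epochs consecutively as $(X^t,Y^t,Z^t)$, where $X=(x_i)_i$, $Z=(z_i)_i$ and $Y=(y,\dots,y)$. Epochs rejected in case (a) are included.

**Theorem 4.4.** *Let (3) hold in every round, and let $y^*$ be an accumulation point of $\{\hat y_s\}$. Then $y^*$ is stationary. Suppose that $\Phi$ has KL exponent $\alpha\in[0,1)$ at $y^*$. Put $Y^*=(y^*,\dots,y^*)$, $Z^*=(-\nabla f_i(y^*))_i$ and*
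$$d^t:=\|(X^t,Y^t,Z^t)-(Y^*,Y^*,Z^*)\|+d(0,\partial\Phi(y^t)).$$

*(i) In the setting of Theorem 4.2(ii) or (iii), $d^t\le C\rho^t$ for some $\rho\in(0,1)$, whatever the value of $\alpha$.*

*(ii) In the setting of Theorem 4.2(iv), $d^t=O(t^{-b})$ for every $b>0$.*

*(iii) With any rule and without definability, $d^t$ converges linearly if $\alpha\le\frac12$. Otherwise $d^t=O(t^{-(1-\alpha)/(2\alpha-1)})$.*

A proper closed semialgebraic function has a KL exponent at every stationary point (Attouch et al., 2010). This gives the following consequence.

**Corollary 4.5.** *If $\Phi$ is semialgebraic, every bounded sequence generated by R-FIAME with Rule S converges linearly, and the limit of $\{y^t\}$ is stationary for (1).*

**Remark 4.6.** Theorem 4.9 of Anonymous (n.d.) assumes exponent $\alpha$ for a potential $H(X,Y,Z,X',Z')$. This is the augmented Lagrangian plus positive multiples of $\|X-X'\|^2$ and $\|Z-Z'\|^2$. That assumption implies ours. Indeed, take $X=X'=Y=(y,\dots,y)$ and $Z=Z'=(-\nabla f_i(y))_i$. Then $H=\Phi(y)$. For each $\xi\in\partial\Phi(y)$, the potential has a subgradient there whose $Y$-block is $(\xi,0,\dots,0)$ and whose other blocks vanish.

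## 5. Lower Bounds

With one gradient per round, Theorem 4.2(iii) is optimal in its dependence on $\varepsilon$.

**Proposition 5.1.** *There is a semialgebraic family with $n=p=1$, $g=0$, $L=8$, $f(0)=0$ and $f\ge-2$ that has the following property. For $\varepsilon\le\frac14$, any algorithm that finds an $\varepsilon$-stationary point of each member with probability at least $\frac12$ needs at least $\frac14\log_2(1/\varepsilon)-4$ evaluations of $(f,f')$ in the worst case.*

The proof is in Appendix C. The next example shows that FIAME without restarts cannot satisfy Corollary 4.5.

**Example 5.2.** Take $n=p=1$, $f=0$ and $g(y)=y^q$ with $q\ge4$ even. Let $y^0>0$ and $z^0=0$, and solve the subproblems exactly. FIAME becomes
$$y^{t+1}+\frac q\beta(y^{t+1})^{q-1}=y^t.$$
The increments of $(y^t)^{2-q}$ tend to $q(q-2)/\beta$, so $y^t\asymp t^{-1/(q-2)}$.

In suitable linear coordinates, $H$ is $y^q$ plus a nondegenerate quadratic form in the other variables. Thus $\alpha=1-1/q$, and the rate is exactly $t^{-(1-\alpha)/(2\alpha-1)}$. In particular, the larger exponent $1/(4\alpha-2)$ printed in Theorem 4.9(iii) of Anonymous (n.d.) should be replaced by the one derived in its proof.

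## 6. Conclusion

Restarts remove the sublinear regime from the convergence theory of FIAME on semialgebraic problems, and they reduce the complexity from $O(1/\varepsilon)$ to $O(\log(1/\varepsilon))$. The gain comes from the choice of restart points and already holds for $K=1$, when an epoch is a proximal gradient step.

These are statements about a fixed problem, or family, as $\varepsilon\downarrow0$. The constants, and the exponent in the polylogarithmic work bound, can be very large when $n$ or the description of $\Phi$ is large. We make no claim of practical efficiency in high dimension.

## A. Proofs of Results in Section 3

### A.1. Proof of Proposition 3.1

Let $F(X)=\sum_if_i(x_i)$, $e^k=(e_i^k)_i$ and
$$\mathcal L_k:=F(X^k)+g(y^k)+\langle Z^k,X^k-Y^k\rangle+\tfrac\beta2\|X^k-Y^k\|^2.$$
Write $\Delta X^k=X^k-X^{k-1}$ and $S_X^2=\sum_{k=1}^K\|\Delta X^k\|^2$. Define $S_Y$ and $S_Z$ in the same way, and put $S^2=S_X^2+S_Y^2$.

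*The first round.* We have $\|e_i^1\|\ge(\beta-L)\|x_i^1-u\|$, so (3) forces $x_i^1=u$. Hence $\Delta X^1=\Delta Z^1=0$. Therefore $y^1$ minimizes the $p\beta$-strongly convex function
$$y'\mapsto f(u)+\langle\nabla f(u),y'-u\rangle+g(y')+\tfrac{p\beta}2\|y'-u\|^2,$$
and the minimum is $\mathcal L_1$. It follows that, for every $y'$,
$$\mathcal L_1+\tfrac{p\beta}2\|y'-y^1\|^2\le\Phi(y')+\tfrac{p(\beta+L)}2\|y'-u\|^2. \tag{5}$$
Now use $\|y^1-u\|^2\le2\|y'-y^1\|^2+2\|y'-u\|^2$ and $p(2\beta+L)\le\nu$, and minimize over $y'$. This gives
$$\underline h:=\nu^{-1}\big(\mathcal L_1+\tfrac\beta4\|\Delta Y^1\|^2\big)\le h(u). \tag{6}$$

*The multipliers.* The updates give $Z^{k+1}=(1-\tau)Z^k+\tau(e^{k+1}-\nabla F(X^{k+1}))$. For $k\ge1$, criterion (3) then yields
$$\|\Delta Z^{k+1}\|\le|1-\tau|\,\|\Delta Z^k\|+\tau L\big(2\|\Delta X^{k+1}\|+\|\Delta X^k\|\big).$$
Minkowski's inequality gives $S_Z\le|1-\tau|S_Z+3\tau LS_X$. By the choice of $\beta$, we get $S_Z/\tau\le0.15\beta S_X$. We also have
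$$\nabla F(X^K)+Z^K=e^K+(1-1/\tau)\Delta Z^K,\qquad X^K-Y^K=\frac{\Delta Z^K}{\tau\beta}-\Delta Y^K.$$
Since $L\le0.05\beta$, these identities imply
$$\|\nabla F(X^K)+Z^K\|\le0.2\beta S_X,\qquad\|X^K-Y^K\|\le0.15S_X+S_Y. \tag{7}$$

*Descent.* Consider round $k\ge2$. By strong convexity and (3), the $X$-step lowers the Lagrangian by at least $\frac{\beta-3L}2\|\Delta X^k\|^2$. The $Z$-step raises it by $\|\Delta Z^k\|^2/(\tau\beta)$. The $Y$-step lowers it by at least $\frac\beta2\|\Delta Y^k\|^2$. Summing, and using $S_Z^2/(\tau\beta)\le0.045\beta S_X^2$, we obtain
$$\mathcal L_K\le\mathcal L_1-0.38\beta S_X^2-\tfrac\beta2\big(S_Y^2-\|\Delta Y^1\|^2\big).$$
By smoothness of $F$, Young's inequality and (7),
$$\Phi(y)-\mathcal L_K\le\langle\nabla F(X^K)+Z^K,Y^K-X^K\rangle-\tfrac{\beta-L}2\|X^K-Y^K\|^2\le0.03\beta S_X^2.$$
Thus $\Phi(y)\le\nu\underline h-\beta S^2/4$.

*The output.* Put $\bar r=S/(10\sqrt p)$. By (4) and (7),
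$$\|\xi\|\le\sqrt p\,\big(0.2\beta S_X+1.05\beta(0.15S_X+S_Y)\big)\le1.2\sqrt p\,\beta S\le\nu\bar r.$$
Also $\|y-u\|\le\sqrt{K/p}\,S_Y\le10\sqrt K\,\bar r$, so $r\le\bar r$. Finally, $\beta S^2/(4\nu)=\frac{100}{64}\bar r^2$, and (2) gives
$$h(w)\le\underline h-\tfrac{100}{64}\bar r^2+\tfrac12\bar r^2\le\underline h-r^2.$$
The claim follows from (6). ∎

### A.2. Proof of Proposition 3.2(i)

**Lemma A.1.** *Let $\Psi:\mathbb R^k\to\mathbb R$ be continuous and semialgebraic. There are $A\ge1$ and a square array of polynomials $q_{ij}$ such that $\phi:=\max_i\min_jq_{ij}$ has two properties:*

- *$\phi\le0$ wherever $\Psi\le0$;*
- *for every $\lambda\ge2$, $\phi\ge\lambda^{-A}$ on $[-\lambda,\lambda]^k\cap\{\Psi\ge1/\lambda\}$.*

*The polynomials may be multiplied by any common positive constant, at the cost of changing $A$.*

*Proof.* By (F1), after repeating polynomials and rows, $\{\Psi>0\}=\{\phi>0\}$ for such an array. Let $\mu(\lambda)$ be the smaller of $1$ and the minimum of $\phi$ on the stated compact set, with $\mu(\lambda)=1$ if that set is empty. Then $\mu$ is positive, nonincreasing and semialgebraic. Apply (F1) to $1/\mu$, and enlarge $A$ to cover all $\lambda\ge2$. ∎

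*Rule S.* Let $\Theta_\ell=[-1,1]^{m}$, with $m=m(\ell)$, be the coefficient cube of $\ell\times\ell$ arrays $\theta=(q_{ij})$ of polynomials of degree at most $\ell$ in $n+1$ variables. Put $\phi_\theta=\max_i\min_jq_{ij}$. Start with $\ell=1$.

Each correction $\zeta$ received for the current $\ell$ defines hyperplanes $q_{ij}(\zeta)=0$ in $\Theta_\ell$. These hyperplanes cut the cube into open cells, each a product of $\ell^2$ convex polytopes. Retain the cells on which $\phi_\theta$ is positive at all high corrections and negative at all low ones.

A retained cell with centroid $\bar\theta$ votes for a point $\zeta\in\mathcal B_\lambda$ if $\phi_{\bar\theta}(\zeta)>0$. Its weight is its volume. Let $\mathcal E$ consist of the points that receive more than half of the total weight. If the retained fraction of $\Theta_\ell$ falls below $\lambda^{-3\ell m}$, increase $\ell$ by one and discard the corrections.

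*Corrections for one value of $\ell$.* At a correction $\zeta$, cells carrying at least half of the weight voted wrongly. Consider one such cell. If $\zeta$ is low, every $\theta$ with $q_{ij}(\zeta)\ge\bar q_{ij}(\zeta)$ for all $i,j$ is also wrong. If $\zeta$ is high, the same holds with the inequalities reversed. By (F4), applied to each factor, these $\theta$ fill at least a fraction $e^{-\ell^2}$ of the cell. The retained volume is therefore multiplied by at most $1-e^{-\ell^2}/2$. Hence at most $1+6e^{\ell^2}\ell m\log\lambda$ corrections occur for this $\ell$.

*The value of $\ell$ stays bounded.* Apply Lemma A.1 to $\Psi(w,v)=v-h(w)$, with all coefficients scaled into $[-\frac14,\frac14]$. Choose $\ell\ge A+n+3$ at least as large as the size and degree of this array, and pad the array by repetition. This choice does not depend on $\lambda$.

Subtract $\lambda^{-A}/2$ from every polynomial. The resulting $\phi$ is at least $\lambda^{-A}/2$ at high points and at most $-\lambda^{-A}/2$ at low points. Changing every coefficient by at most $\lambda^{-3\ell}$ keeps the array in $\Theta_\ell$, and it changes $\phi$ on $\mathcal B_\lambda$ by at most
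$$2^{n+1+\ell}\lambda^{\ell}\lambda^{-3\ell}\le\lambda^{n+1-\ell}\le\lambda^{-A}/4.$$
So a fraction $\lambda^{-3\ell m}$ of $\Theta_\ell$ is always retained, and the rule never passes this $\ell$. Therefore $M(\lambda)=O(\log\lambda)$.

*Work.* There are $O(\log\lambda)$ hyperplanes in a space of bounded dimension. Enumerating and triangulating the cells gives their volumes and centroids in $(\log\lambda)^{O(1)}$ operations. Membership in $\mathcal E$ depends only on the signs of $(\log\lambda)^{O(1)}$ polynomials of bounded degree.

For a number $b$, the conditions $\|u-c\|\le R$ and $J(u,v)\le b$ add three polynomials of degree at most two. By (F5), we can decide in $(\log\lambda)^{O(1)}$ operations whether $\mathcal E$ contains such a point, and find one if it does. Bisection on $b\in[-\lambda-1,h(c)]$ to accuracy $\delta^2\ge1/\lambda$ completes Step 2 with $O(\log\lambda)$ such tests. ∎

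### A.3. Proof of Proposition 3.2(ii)

Since $\|\nabla h(0)\|\le\lambda$, the function $v-h(w)$ is $3n\lambda$-Lipschitz on $\mathcal B_\lambda$. Choose a grid of $N=\lambda^{O(1)}$ points in $\mathcal B_\lambda$, and a rounding map to the grid that moves points by at most $1/(4n\lambda^2)$. Rounding preserves the sign of $v-h(w)$ at high and low points.

The strict epigraphs of the envelopes of a listed family again form a definable family. By (F2), they cut at most $N^V$ subsets out of the grid.

Rule V starts with the first listed family and keeps those subsets that agree with all rounded corrections. A point belongs to $\mathcal E$ if its rounding lies in more than half of the kept subsets. When none remains, the rule passes to the next family. If the list is exhausted, it sets $\mathcal E=\emptyset$.

Each correction removes at least half of the kept subsets. Thus a family accounts for at most $1+V\log_2N$ corrections. The rule never passes a family containing $\Phi$, because the subset cut out by $\{v>h(w)\}$ is never removed. Summing over this family and the finitely many before it proves the claim. ∎

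### A.4. Proof of Proposition 3.2(iii)

**Lemma A.2.** *Let $\Phi$ be definable and $\eta>0$. For every level $\lambda$, there are an integer $d\le C_\eta\lambda^\eta$ and a polynomial $\pi^*$ of degree at most $d$, with coefficient $\ell^1$-norm at most $2^d$, such that $\pi^*(\zeta/\lambda)\ge1$ at high points and $\pi^*(\zeta/\lambda)\le-1$ at low points.*

*Proof.* **Step 1: polynomial patches.** Choose $B\ge1$, independent of $\lambda$, such that $G(x):=h(\lambda x)/(B\lambda^2)$ is $1$-Lipschitz and bounded by $1$ on $[-1,1]^n$. Use the coordinates $(x,\sigma)=(w/\lambda,\ v/(B\lambda^2))$, and put $\varrho=1/(B\lambda^3)$. Then $G(x)-\sigma\ge\varrho$ at low points and $G(x)-\sigma\le-\varrho$ at high points.

The graphs of $G$ form a definable family indexed by $\lambda$. Fix an integer $\kappa>3n/\eta$ and apply (F3). Subdivide each parameter cube into cubes whose side is a small multiple of $\varrho^{1/\kappa}$. On each small cube, replace the map by its Taylor polynomial of degree $\kappa-1$, and rescale the small cube to $[0,1]^n$.

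This produces $O(\lambda^{3n/\kappa})$ polynomial maps $(\gamma_a,\tilde\gamma_a):[0,1]^n\to\mathbb R^n\times\mathbb R$. Their coefficient vectors $a$ lie in a fixed compact cube. The union of their images is within Hausdorff distance $\varrho/4$ of the graph of $G$.

**Step 2: a formula with a margin.** For an arbitrary coefficient vector $a$, define
$$\Psi(a,x,\sigma):=\max_{\omega\in[0,1]^n}\big\{\tilde\gamma_a(\omega)-\|x-\gamma_a(\omega)\|\big\}-\sigma.$$
This function is continuous, semialgebraic and independent of $\lambda$. Since $G(x)=\max_{x'}\{G(x')-\|x-x'\|\}$, the maximum of $\Psi$ over our patches differs from $G(x)-\sigma$ by at most $\varrho/2$. Thus some patch has $\Psi\ge\varrho/2$ at each low point, and every patch has $\Psi\le0$ at each high point.

Apply Lemma A.1 to $\Psi$, with $C/\varrho$ in place of $\lambda$. Scale its polynomials to be bounded by $1$ on the fixed cube containing all $(a,x,\sigma)$, and substitute the coefficient vector of each patch.

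We obtain $I=O(\lambda^{3n/\kappa})$ rows of $\ell=O(1)$ polynomials $q_{ij}(x,\sigma)$, with bounded degrees and coefficients. We also obtain a number $\mu\in(0,1]$ with $\log(1/\mu)=O(\log\lambda)$. At each low point, some row has all entries at least $\mu$. At each high point, every row has a nonpositive entry. Put $\tilde q_{ij}=(q_{ij}-\mu/2)/2$, which takes values in $[-1,1]$.

**Step 3: a single polynomial.** Choose an integer $b=O(\log\lambda)$ with $2^{-b}\le\mu/4$ and $9^b\ge4I\ell$. For real $s$, set
$$Q(s):=\prod_{k=0}^b(s+2^{-k})^{2b},\qquad\chi(s):=\frac{Q(s)}{Q(s)+Q(-s)}\in[0,1].$$
For $s\in[2^{-b},1]$, all ratios $|2^{-k}-s|/(2^{-k}+s)$ are at most $1$, and one of them is at most $1/3$. Hence $\chi(s)\ge1-9^{-b}$ and $\chi(-s)\le9^{-b}$. It follows that
$$\Sigma:=\sum_i\prod_j\chi(\tilde q_{ij})$$
is at least $3/4$ at low points and at most $1/4$ at high points.

Each denominator $Q(\tilde q_{ij})+Q(-\tilde q_{ij})$ is at least $2^{-2b^2(b+1)}$. Multiply $\frac12-\Sigma$ by all $I\ell$ denominators and by $4\cdot2^{2b^2(b+1)I\ell}$. The result is a polynomial with the required signs and margins.

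Its degree is $O(Ib^2)$. The coefficient $\ell^1$-norm is submultiplicative, so its norm is $2^{O(Ib^3)}$. Passing from $(x,\sigma)$ to $\zeta/\lambda$ does not increase this norm. Finally, $Ib^3=O(\lambda^\eta)$ by the choice of $\kappa$. ∎

*Rule P.* For $d=1,2,\dots$, run the ellipsoid method in the coefficient space of polynomials of degree at most $d$. Its dimension is $D\le(d+1)^{n+1}$. Start from the ball of radius $2^{d+1}$ about the origin. If $\bar\pi$ is the current center, put
$$\mathcal E=\{\zeta\in\mathcal B_\lambda:\bar\pi(\zeta/\lambda)>0\}.$$
A high correction gives the cut $\pi(\zeta/\lambda)\ge\bar\pi(\zeta/\lambda)$, and a low correction gives the reverse cut. Pass to $d+1$ when the volume falls below that of a ball of radius $1/(2D)$.

By (F4), each $d$ accounts for $O(D^2(d+\log D))$ corrections. For the $d$ of Lemma A.2, every polynomial within distance $1/(2D)$ of $\pi^*$ has the correct sign at all high and low points. These polynomials survive all cuts, so the rule never passes this $d$. Hence $M(\lambda)\le(d+1)^{O(n)}$.

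An update costs $O(D^2)$ operations. As in Appendix A.2, (F5) and bisection carry out Step 2 in $(d+1)^{O(n)}\log\lambda$ operations. Since $\eta$ in Lemma A.2 is arbitrary, the claim follows. ∎

## B. Proofs of Results in Section 4

### B.1. Proof of Theorem 4.1

In case (a), Proposition 3.1 gives $h(u)\ge v+1/\lambda$. Thus $(u,v)\ne(c,h(c))$. The iteration is therefore even, and $(u,v)$ is a low point of $\mathcal E$.

In the other cases, $h(w)\le v+\delta^2-r^2$, because $1/\lambda\le\delta^2$. Since $\|w-u\|\le\Lambda r$,
$$J(w,h(w))\le J(u,v)+\delta^2+\delta r-r^2\le J(u,v)+\begin{cases}2\delta^2&\text{in case (b)},\\-5\delta^2&\text{in case (c)}.\end{cases} \tag{8}$$

Suppose that case (c) occurs in an even iteration with $\|w-c\|\le R$. By Step 1 and the Lipschitz continuity of $\nabla h$, the point $\zeta=(w,h(w)+1/\lambda)$ lies in $\mathcal B_\lambda$, so it is high. By (8),
$$J(\zeta)\le J(u,v)-4\delta^2<\inf_{\mathcal S}J.$$
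Hence $\zeta\notin\mathcal E$, and $\zeta$ is a correction.

We always have $J(u,v)\le h(c)$. By (8), each occurrence of (c) lowers $h(c)$ by at least $5\delta^2$. Every odd iteration falls under (b) or (c), and $h$ is bounded below. Thus every stage ends. Part (i) follows from (2) and the test in (b).

Let $n_s$ be the number of occurrences of (c) in stage $s$. Summing (8) over the stage gives
$$2^{-s}P_s/\Lambda+5\cdot4^{-s}n_s\le D_s. \tag{9}$$
The stage has at most $2n_s+3$ iterations, so (ii) follows.

Immediately after a doubling in stage $q$, we have $R\le2P_q$. The radius starts at $1$ and is halved at the end of each stage. This proves (iii).

For (iv), inequality (8) shows that all centers satisfy $\inf h\le h(c)\le h(c_0)+3$. Consequently $D_s$, $|h(c)|$ and $\|\nabla h(c)\|^2\le2(h(c)-\inf h)$ are bounded. By (ii) and (iii), $\|c\|+R\le C2^s$ during stage $s$. The threshold in Step 1 is then at most $C4^s$, and so $\lambda\le C16^s$.

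During stage $s$, the number of doublings made so far equals $s+\log_2R$, which is at most $2s+C$. Every even iteration produces a correction, a doubling, or the end of a stage. Counting the even iterations proves (iv). ∎

### B.2. Proof of Theorem 4.2

Each iteration uses $K+O(1)$ communication rounds. By Theorem 4.1(i), it suffices to complete the first stage $s$ with $4^s\ge9\nu^2/\varepsilon$.

Theorem 4.1(ii) and the bound $D_q\le C$ give $O(4^s)$ iterations. This proves (i).

The levels have the form $2^{2^i}$ and are at most $C16^s$. Hence
$$\sum_\lambda\log\lambda=O(s+1),\qquad\sum_\lambda\lambda^\eta=O(16^{\eta s}).$$
Theorem 4.1(iv) and Proposition 3.2 now give $O(s+1)$ iterations for Rules S and V. They give $O(16^{\eta s})$ iterations for Rule P, for every $\eta>0$. Multiplying by the work per iteration gives the bounds on server operations.

The constants in Appendix B.1 depend only on $K$ and on upper bounds for $\|c_0\|$, $|h(c_0)|$ and $|\inf h|$. This proves the uniformity in (iii). ∎

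### B.3. Proof of Theorem 4.4

We have $c_{s+1}-\hat y_s=\nabla h(c_{s+1})\to0$. Thus $y^*$ is an accumulation point of $\{c_s\}$, and $\nabla h(y^*)=0$. It follows that $y^*$ is stationary and that $\nu h(y^*)=\Phi(y^*)$.

The sequence $h(c_s)+\frac83\,4^{-s}$ has decrements $D_s$, which are nonnegative by (9). It therefore decreases to $h(y^*)$, and
$$D_s\le h(c_s)-h(y^*)+\tfrac83\,4^{-s}. \tag{10}$$

A KL exponent may be increased, so we may assume $\alpha\ge\frac12$. Put $\omega=(1-\alpha)/\alpha\in(0,1]$.

*The centers converge.* By (2), $\Phi(\hat y_s)\to\Phi(y^*)$. Hence there is $\varrho>0$ such that, for large $s$ with $\|c_s-y^*\|\le\varrho$, the KL inequality and Theorem 4.1(i) give
$$\Phi(\hat y_{s-1})-\Phi(y^*)\le C2^{-s/\alpha}.$$
This bound is trivial when its left side is nonpositive. By (2), (10) and Theorem 4.1(ii), for the same $s$,
$$D_s\le C2^{-s/\alpha},\qquad P_s\le C2^{-\omega s}. \tag{11}$$

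Choose a large $s_0$ with $\|c_{s_0}-y^*\|+C\sum_{s\ge s_0}2^{-\omega s}\le\varrho$. By induction, $\|c_s-y^*\|\le\varrho$ and (11) hold for all $s\ge s_0$. After enlarging $C$, (11) holds for all $s$.

The centers therefore converge to $y^*$, and those of stage $s$ lie within $C2^{-\omega s}$ of it. Since $\omega\le1$, Theorem 4.1(iii) also gives $R\le C2^{-\omega s}$. Thus every restart point of stage $s$ satisfies
$$\|u-y^*\|\le C2^{-\omega s}. \tag{12}$$

*The iterates inside an epoch.* Let $a_k=\|(X^k,Y^k,Z^k)-(Y^*,Y^*,Z^*)\|$ within one epoch. Then $a_0\le C\|u-y^*\|$. The definition of $e^{k+1}$ gives
$$\beta(X^{k+1}-Y^*)=e^{k+1}-\big(\nabla F(X^{k+1})-\nabla F(Y^*)\big)-(Z^k-Z^*)+\beta(Y^k-Y^*).$$
By (3), it follows that $(\beta-2L)\|X^{k+1}-Y^*\|\le(L+1+\beta)a_k$.

The $Z$-update is linear and the proximal map is nonexpansive. Moreover, $(Y^*,Y^*,Z^*)$ is fixed by both updates, because $y^*$ is stationary. Hence $a_{k+1}\le Ca_k$. Formula (4), written for round $k\ge1$, also gives $d(0,\partial\Phi(y^k))\le Ca_k$. Since $K$ is fixed, (12) yields
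$$d^t\le C2^{-\omega s}\quad\text{whenever round }t\text{ belongs to stage }s. \tag{13}$$

*The rates.* Let round $t$ belong to stage $s$. For Rules S and V, Appendix B.2 gives $t\le C(s+1)$, and (13) proves (i). For Rule P, we have $t\le C_\eta16^{\eta s}$ for every $\eta>0$, and (13) proves (ii).

For any rule, Theorem 4.1(ii) and (11) give
$$t\le C\sum_{q\le s}2^{q(2-1/\alpha)}.$$
This is $O(s+1)$ if $\alpha=\frac12$, and $O(2^{s(2\alpha-1)/\alpha})$ if $\alpha>\frac12$. Substituting into (13) proves (iii). ∎

## C. Proof of Proposition 5.1

Let $\chi(s)=2s-s|s|$ for $|s|\le1$, and $\chi(s)=\operatorname{sign}s$ otherwise. For $a\in[0,1]$ and $\gamma\in(0,1]$, define
$$f_{a,\gamma}(y):=\gamma y\,\chi\big((y-a)/\sqrt\gamma\big).$$
These functions form a semialgebraic family of $C^1$ functions with $f(0)=0$ and $f\ge-2$. Almost everywhere $f''=2\sqrt\gamma\,\chi'+y\chi''$, so $f'$ is $8$-Lipschitz.

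Take $\gamma=2\sqrt\varepsilon$. Outside the window $|y-a|<\sqrt\gamma$, we have $f(y)=\pm\gamma y$. Such a point is not $\varepsilon$-stationary, and an evaluation there reveals only on which side of the window it lies.

Choose $a$ uniformly among the multiples of $2\sqrt\gamma$ in $[0,1]$. This gives at least $(64\varepsilon)^{-1/4}$ disjoint windows. Until it hits the correct window, a deterministic algorithm follows a binary decision tree. With $q$ evaluations, this tree contains fewer than $2^{q+1}$ query and output points. The algorithm therefore succeeds for fewer than $2^{q+1}$ values of $a$.

Averaging over the random choices of the algorithm, success probability $\frac12$ requires $2^{q+1}\ge\frac12(64\varepsilon)^{-1/4}$. Hence $q\ge\frac14\log_2(1/\varepsilon)-4$. ∎
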